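# Eventually invariant balls and strong convergence for the general split variational inclusion problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Wang showed that, under standard conditions on the weights and step sizes, a viscosity algorithm for the general split variational inclusion problem converges strongly whenever the problem has a solution. This note gives a short, self-contained proof of their theorem with no added hypothesis. One convexity inequality shows that every closed ball of positive radius about the proposed limit is mapped into itself by all but finitely many iteration maps. These maps are contractions whose constants have product zero, so convergence follows. The proof uses no preliminary bound on the iterates, no lemma on real sequences and no division into cases. A small change also weakens the condition on the weights.

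**Keywords:** general split variational inclusion problem; viscosity approximation; invariant ball; resolvent; split feasibility problem; split optimization problem

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$ with adjoint $A^*$. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the *split feasibility problem* of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] approaches it by iterating $P_C(I-\lambda A^*(I-P_Q)A)$, where $0<\lambda<2/\|A\|^2$. Moudafi [3] and Byrne, Censor, Gibali and Reich [4] replaced the two sets by zero sets of maximal monotone operators, and the projections by resolvents $J^M_\beta=(I+\beta M)^{-1}$.

Chang and Wang [5] allowed two countable families of maximal monotone operators, $B_i$ on $H_1$ and $K_i$ on $H_2$. Their *general split variational inclusion problem* asks for a point of

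$$\Omega=\{x\in H_1:\ 0\in B_i x\ \text{ and }\ 0\in K_i(Ax)\ \text{ for all } i\ge1\}. \tag{1.2}$$

For a contraction $f$ of $H_1$ and any $x_0\in H_1$, they defined

$$x_{n+1}=\alpha_nx_n+\xi_nf(x_n)+\sum_{i=1}^\infty\gamma_{n,i}J^{B_i}_{\beta_i}\big[x_n-\lambda_{n,i}A^*(I-J^{K_i}_{\beta_i})Ax_n\big],\quad n\ge0. \tag{1.3}$$

Their main result, stated with its hypotheses as Theorem 3.2 below, is that $x_n$ converges strongly to the point $p=P_\Omega f(p)$. The proofs of such theorems known to me follow three patterns.

**Two cases.** The proof in [5] first bounds $\{x_n\}$. It then argues according to whether $\|x_n-p\|$ is eventually monotone, using the lemmas on real sequences of Xu [6] and Maingé [7]. It also needs a refined inequality for infinite convex combinations, a fixed point description of $\Omega$, and a subsequence along which all the step sizes converge. The two cases persist in recent work on related schemes [8]. The lemma of Saejung and Yotkaew [9] moves them into a statement about real sequences.

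**General convergence theorems.** Aoyama and Kohsaka [10] and Aoyama and Toyoda [11] treat viscosity iterations for abstract sequences of mappings. The analysis of the iterates then takes place in the proof of the general theorem, and its hypotheses must still be checked for the infinite sum in (1.3).

**A rescaled residual.** The shortest method I know avoids the two cases by keeping the residual, divided by $\xi_n$, in the error term of Xu's lemma. I recall this device from Wang and Xu [12]. One bounds the iterates, shows that the error term has a finite upper limit, and selects a subsequence attaining it. One then proves $x_{n+1}-x_n\to0$ along that subsequence, identifies the weak cluster points, and applies Xu's lemma.

The proof below studies the iteration maps instead of the iterates. Write (1.3) as $x_{n+1}=S_nx_n$. The main step is the following statement:

*Under the hypotheses of Theorem 3.2, every closed ball of positive radius centred at $p$ is invariant under $S_n$ for all large $n$.*

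An orbit started at $p$ sufficiently late therefore stays near $p$, and by contractivity every other orbit approaches it. Since the main step concerns points of a fixed ball, boundedness is automatic. No estimate of $x_{n+1}-x_n$ is needed, and none of the lemmas on real sequences is used or reproved.

Several ingredients are not mine. The resolvent estimates are classical [13], division of the residual by $\xi_n$ is the device just described, and comparing two orbits is a familiar step for Halpern and viscosity iterations [13, 14]. The nearest relative of the invariance step that I know is the level-crossing argument for real sequences in [15, Lemma 3.1]. The contribution here is the reduction to invariant balls, together with the decomposition (3.5) that makes invariance quick to prove. I have not seen this arrangement elsewhere.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Besides Banach's contraction principle and the weak sequential compactness of closed balls, the proof uses three basic facts about a real Hilbert space $H$.

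First, the projection $P_C$ onto a nonempty closed convex set is nonexpansive, and $\langle x-P_Cx,w-P_Cx\rangle\le0$ for all $x\in H$ and $w\in C$ [13].

Second, by Minty's theorem, each resolvent of a maximal monotone operator is single-valued and defined on all of $H$ [13].

Third, if $\{u_j\}$ is bounded and the numbers $\mu_j\ge0$ sum to $1$, the triangle and Cauchy–Schwarz inequalities give

$$\Big\|\sum_j\mu_ju_j\Big\|^2\le\sum_j\mu_j\|u_j\|^2. \tag{2.1}$$

**Lemma 2.1** *Let $M$ be maximal monotone on $H$, let $\beta>0$, and put $R=I-J^M_\beta$.*

(a) *The zero set of $R$ is $M^{-1}(0)$, and it is closed and convex.*

(b) *If $y_n\rightharpoonup w$ and $Ry_n\to0$, then $Rw=0$.*

(c) *Let $L$ be a bounded linear operator from a real Hilbert space into $H$, let $\lambda>0$, and put $G=I-\lambda L^*RL$. Then, for all $x,y$,*

$$\|Gx-Gy\|^2\le\|x-y\|^2-\lambda(2-\lambda\|L\|^2)\|RLx-RLy\|^2.$$

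*Proof* Write $J=J^M_\beta$. By definition, $Jx=x$ exactly when $0\in Mx$. By maximality, this holds exactly when $\langle u,y-x\rangle\ge0$ for all $y$ and all $u\in My$. Each such inequality defines a closed convex set of points $x$, which gives (a).

Since $Rx\in\beta M(Jx)$, monotonicity gives $\langle Rx-Ry,Jx-Jy\rangle\ge0$, that is,

$$\|Rx-Ry\|^2\le\langle Rx-Ry,x-y\rangle. \tag{2.2}$$

For (b), apply (2.2) to $y_n$ and $w$. The left side tends to $\|Rw\|^2$ and the right side to $0$.

For (c), put $d=RLx-RLy$ and expand:

$$\|Gx-Gy\|^2=\|x-y\|^2-2\lambda\langle d,Lx-Ly\rangle+\lambda^2\|L^*d\|^2.$$

Here $\langle d,Lx-Ly\rangle\ge\|d\|^2$ by (2.2), and $\|L^*d\|\le\|L\|\|d\|$. $\square$

## 3 Main results

Let $H_1,H_2,A,B_i,K_i,\Omega$ be as in (1.2). Take arbitrary $\beta_i>0$ and $\lambda_{n,i}\in(0,2/\|A\|^2)$, with $2/\|A\|^2=\infty$ if $A=0$. Set

$$R_i=I-J^{K_i}_{\beta_i},\qquad U_i=I-J^{B_i}_{\beta_i},\qquad G_{n,i}=I-\lambda_{n,i}A^*R_iA,\qquad T_{n,i}=J^{B_i}_{\beta_i}G_{n,i}.$$

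With $c_{n,i}=\lambda_{n,i}(2-\lambda_{n,i}\|A\|^2)>0$, define the residual

$$D_{n,i}(y)=c_{n,i}\|R_iAy\|^2+\|U_iG_{n,i}y\|^2\ \ge 0.$$

**Lemma 3.1** (a) *Each $T_{n,i}$ is nonexpansive, and for $p\in\Omega$ and $y\in H_1$,*

$$\|T_{n,i}y-p\|^2\le\|y-p\|^2-D_{n,i}(y). \tag{3.1}$$

(b) *Assume that $0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<2/\|A\|^2$ for every $i$. Suppose that, along an infinite set of indices $n$, we have $y_n\rightharpoonup w$ and $D_{n,i}(y_n)\to0$ for every $i$. Then $w\in\Omega$.*

*Proof* (a) Apply Lemma 2.1(c) first to $J^{B_i}_{\beta_i}=I-U_i$, with $L=I$ and $\lambda=1$, and then to $G_{n,i}$. This gives

$$\|T_{n,i}y-T_{n,i}z\|^2\le\|y-z\|^2-c_{n,i}\|R_iAy-R_iAz\|^2-\|U_iG_{n,i}y-U_iG_{n,i}z\|^2.$$

Hence $T_{n,i}$ is nonexpansive. If $p\in\Omega$, then $R_iAp=0$ and $U_ip=0$, so $G_{n,i}p=T_{n,i}p=p$. Taking $z=p$ gives (3.1).

(b) Fix $i$. Since $\liminf_nc_{n,i}>0$, both $R_iAy_n$ and $U_iG_{n,i}y_n$ tend to $0$. Moreover $Ay_n\rightharpoonup Aw$ and, since $\{\lambda_{n,i}\}_n$ is bounded,

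$$G_{n,i}y_n=y_n-\lambda_{n,i}A^*R_iAy_n\rightharpoonup w. \tag{3.2}$$

Lemma 2.1(b) yields $R_iAw=0$ and $U_iw=0$. As $i$ was arbitrary, $w\in\Omega$. $\square$

**Theorem 3.2** (Chang and Wang [5, Theorem 3.2]) *In the setting above, suppose that $\Omega\ne\emptyset$ and that $f:H_1\to H_1$ is a contraction with constant $k\in(0,1)$. Let $\alpha_n,\xi_n,\gamma_{n,i}\in(0,1)$ satisfy $\alpha_n+\xi_n+\sum_i\gamma_{n,i}=1$ for every $n$, and assume:*

(i) *$\xi_n\to0$ and $\sum_n\xi_n=\infty$;*

(ii) *$\liminf_n\alpha_n\gamma_{n,i}>0$ for every $i$;*

(iii) *$0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<2/\|A\|^2$ for every $i$.*

*Then, for every $x_0\in H_1$, the sequence (1.3) converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof* By Lemma 2.1(a), $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $p$. The vector $v=f(p)-p$ satisfies

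$$\langle v,w-p\rangle\le0\quad\text{for all } w\in\Omega. \tag{3.3}$$

Write (1.3) as $x_{n+1}=S_nx_n$, where

$$S_n=\alpha_nI+\xi_nf+\sum_i\gamma_{n,i}T_{n,i}.$$

The series converges absolutely at each point by (3.1). Since every $T_{n,i}$ is nonexpansive,

$$\|S_nx-S_ny\|\le\big(1-(1-k)\xi_n\big)\|x-y\|. \tag{3.4}$$

Fix $r>0$ and let $E=\{y\in H_1:\|y-p\|\le r\}$.

**(I) For all large $n$, $S_n(E)\subset E$.**

Otherwise, for infinitely many $n$ there is $y_n\in E$ with $S_ny_n\notin E$. After thinning this set of indices, we may assume that $y_n\rightharpoonup w$. All limits in this step are taken along these indices.

Both $\alpha_n$ and $\gamma_{n,i}$ exceed their product. So (i) and (ii) give $t_n:=\xi_n/\alpha_n\to0$ and $\gamma_{n,i}/\xi_n\to\infty$ for each $i$. Because $\alpha_nt_nv=\xi_n(f(p)-p)$, we have

$$S_ny_n-p=\alpha_n(y_n-p+t_nv)+\xi_n\big(f(y_n)-f(p)\big)+\sum_i\gamma_{n,i}(T_{n,i}y_n-p). \tag{3.5}$$

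The left side has norm greater than $r$. Apply (2.1) to the right side, and use (3.1) and $\|y_n-p\|\le r$:

$$r^2<\alpha_n\big(r^2+2t_n\langle v,y_n-p\rangle+t_n^2\|v\|^2\big)+\xi_nk^2r^2+\sum_i\gamma_{n,i}\big(r^2-D_{n,i}(y_n)\big).$$

The weights sum to $1$, so rearranging and dividing by $\xi_n$ gives

$$(1-k^2)r^2+\sum_i\frac{\gamma_{n,i}}{\xi_n}D_{n,i}(y_n)<2\langle v,y_n-p\rangle+t_n\|v\|^2. \tag{3.6}$$

The right side converges to $2\langle v,w-p\rangle$, and in particular is bounded. All terms on the left are nonnegative and $\gamma_{n,i}/\xi_n\to\infty$, so $D_{n,i}(y_n)\to0$ for each $i$. By Lemma 3.1(b), $w\in\Omega$. Now (3.6) and (3.3) give the contradiction

$$0<(1-k^2)r^2\le2\langle v,w-p\rangle\le0.$$

**(II) The sequence $\{x_n\}$ converges to $p$.**

Choose $N$ such that $S_n(E)\subset E$ for $n\ge N$. The orbit defined by $z_N=p$ and $z_{n+1}=S_nz_n$ stays in $E$. By (3.4), for $n>N$,

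$$\|x_n-p\|\le r+\|x_n-z_n\|\le r+\|x_N-p\|\exp\Big(-(1-k)\sum_{j=N}^{n-1}\xi_j\Big).$$

By (i), $\limsup_n\|x_n-p\|\le r$. Since $r>0$ was arbitrary, $x_n\to p$. $\square$

**Remark 3.3** In the copy of [5] available to me, the statement of the theorem displays parameter bounds with denominator $1-k$. Its proof, and Lemma 2.7 and Theorem 4.1 of that paper, use the step-size bound $2/\|A\|^2$ adopted here. No upper bound on $\beta_i$ is needed.

The step-size bound cannot be enlarged, nor replaced by one independent of $A$. To see this, take $H_1=H_2=\mathbb R$, $Ax=ax$, $f=0$ and $B_i=0$, and let $K_i$ be the normal cone operator of $\{0\}$. Suppose $\lambda_{n,i}=\lambda$ with $\lambda a^2>2$. Choose $\gamma\in(0,1)$ with $\gamma\lambda a^2>2$, and put $\gamma_{n,i}=2^{-i}\gamma$, $\xi_n=(1-\gamma)/(n+2)$ and $\alpha_n=1-\gamma-\xi_n$. Then $\Omega=\{0\}$ and (i), (ii) hold. But $x_{n+1}=(1-\xi_n-\gamma\lambda a^2)x_n$, which diverges if $x_0\ne0$.

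The weight $\alpha_n$ served only to carry the vector $t_nv$ in (3.5). Another term can carry it instead, so $\alpha_n$ may even vanish.

**Theorem 3.4** *Theorem 3.2 remains true for weights $\alpha_n\ge0$, $\gamma_{n,i}\ge0$ and $\xi_n>0$ with sum $1$, if* (ii) *is replaced by*

(ii′) *$\gamma_{n,i}/\xi_n\to\infty$ for every $i$.*

*Proof* Only step (I) changes. For large $n$ put $t_n=\xi_n/\gamma_{n,1}$, so that $t_n\to0$. In (3.5), add $t_nv$ to $T_{n,1}y_n-p$ instead of to $y_n-p$. The same computation gives (3.6) with right side

$$2\langle v,T_{n,1}y_n-p\rangle+t_n\|v\|^2.$$

This is bounded because $T_{n,1}y_n\in E$. As before, $D_{n,i}(y_n)\to0$ for each $i$, and $w\in\Omega$. By (3.2),

$$T_{n,1}y_n=G_{n,1}y_n-U_1G_{n,1}y_n\rightharpoonup w.$$

So the right side again tends to $2\langle v,w-p\rangle$, and the same contradiction follows. $\square$

## 4 Applications

The two applications in [5] now follow under the weaker condition on the weights. In this section $f$ is a contraction of $H_1$, and $\alpha_n,\gamma_n\ge0$, $\xi_n>0$ and $\lambda_n\in(0,2/\|A\|^2)$ satisfy

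$$\begin{gathered}\alpha_n+\xi_n+\gamma_n=1,\qquad \xi_n\to0,\qquad \sum_n\xi_n=\infty,\qquad \gamma_n/\xi_n\to\infty,\\ 0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2/\|A\|^2.\end{gathered} \tag{4.1}$$

### 4.1 Application to the split optimization problem

Let $h:H_1\to(-\infty,\infty]$ and $g:H_2\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $\beta>0$. The subdifferential $\partial h$ is maximal monotone, its zeros are the minimizers of $h$, and its resolvent is

$$J^{\partial h}_\beta x=\operatorname{prox}_{\beta h}x=\operatorname*{argmin}_{y}\Big\{h(y)+\frac1{2\beta}\|y-x\|^2\Big\}.$$

The same holds for $g$; see [13].

**Theorem 4.1** *Assume* (4.1), *and suppose that $\Omega_1=\{x\in\operatorname{argmin}h: Ax\in\operatorname{argmin}g\}$ is nonempty. For every $x_0\in H_1$, the sequence*

$$x_{n+1}=\alpha_nx_n+\xi_nf(x_n)+\gamma_n\operatorname{prox}_{\beta h}\big[x_n-\lambda_nA^*(I-\operatorname{prox}_{\beta g})Ax_n\big]$$

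*converges strongly to the unique point $p$ with $p=P_{\Omega_1}f(p)$.*

*Proof* Apply Theorem 3.4 with $B_i=\partial h$, $K_i=\partial g$, $\beta_i=\beta$, $\lambda_{n,i}=\lambda_n$ and $\gamma_{n,i}=2^{-i}\gamma_n$. $\square$

### 4.2 Application to the split feasibility problem

**Theorem 4.2** *Assume* (4.1), *and suppose that the solution set $\Omega_2$ of* (1.1) *is nonempty. For every $x_0\in H_1$, the sequence*

$$x_{n+1}=\alpha_nx_n+\xi_nf(x_n)+\gamma_nP_C\big[x_n-\lambda_nA^*(I-P_Q)Ax_n\big]$$

*converges strongly to the unique point $p$ with $p=P_{\Omega_2}f(p)$.*

*Proof* In Theorem 4.1, let $h$ and $g$ be the indicator functions of $C$ and $Q$. Their proximal mappings are $P_C$ and $P_Q$. $\square$
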